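# Near-Optimal Pathwise Certificates for Decentralized Adaptive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A pathwise certificate inspects the queries issued by a network of adaptive sensors and declares the agents' decisions reliable, whatever policy chose the queries. We determine almost exactly which query logs can be certified. The governing quantity is the *replay error*, the error probability the log would have had if it had been fixed in advance. No certificate of level $\delta$ can accept a log whose replay error exceeds $\delta$. Conversely, for finite-output sensors, every policy and every sequence of communication graphs, the probability of erring while the replay error is at most $\delta$ is $O(ML\,\delta\log(1/\delta)(\log\log(1/\delta))^2)$. Here $M$ counts hypotheses and $L$ is the logarithmic range of the pooling weights. No mixing term appears. The bound is tight up to powers of $\log\log(1/\delta)$, and for a fixed network the exact worst-case order is $\delta\log(1/\delta)$. We also give an anytime stopping rule whose threshold is optimal on every log up to additive logarithmic terms. On a cycle of $N$ agents it stops after $O(\log^{2/3}(N/\delta))$ rounds, where the certificate of Tsiligkaridis (2026) needs $\Omega(N^2)$.

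## 1 Introduction

When sensors choose measurements from their current beliefs, the design depends on the noise. Error probabilities computed for a fixed design then lose their validity. In a network there is a second difficulty: each agent weights past observations differently, and the weights keep changing.

Tsiligkaridis (2026) gave finite-time and anytime guarantees for arbitrary policies in this setting. Under a uniform prior, his main theorem rests on the bound

$$
\mathbb P\big(\text{agent } i \text{ ranks } m \text{ at least as high as the truth},\ \mathcal I_t(m;s)\ge a\big)\le e^{s\Delta_i-a}. \tag{1}
$$

Here $\mathcal I_t$ is the Chernoff information of the realized queries under stationary network weights, and $\Delta_i$ is a mixing correction. The graph is fixed and primitive, log-likelihood ratios are bounded, and $s$ is chosen in advance from a restricted interval.

This condition is sufficient but can be far from necessary. The correction $s\Delta_i$ can be polynomial in the network size, and the restriction on $s$ can lose a factor of order $N$ in the exponent. We identify the best possible certificate up to lower-order terms.

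**Contributions.**

1. **A finite-time certificate that is near-optimal on every log.** One may compute the error probability as if the queries were nonadaptive and pay only a logarithmic factor (Theorem 1). No connectivity is assumed.
2. **A near-optimal anytime rule.** Mixing enters the threshold through its logarithm, and graphs may vary with time (Theorem 3).
3. **A matching converse.** The factors $M$, $L$ and $\log(1/\delta)$ in Theorem 1 are simultaneously necessary, up to powers of $\log\log(1/\delta)$ (Theorem 4).
4. **General sensors and separations.** A Chernoff form of the certificate contains (1) and allows unbounded likelihood ratios and a data-dependent $s$ (Proposition 2). Two examples show unbounded gains (Proposition 5).

## 2 Related Work

**Decentralized learning and active testing.** Finite-time theory for log-linear pooling with fixed observation laws is developed by Nedić et al. (2017) and Lalitha et al. (2018). Bajović et al. (2012) analyze the exact moment generating function of consensus statistics. Huang and Wang (2024), Scala et al. (2026) and Carpentiero et al. (2026) bound or identify the constant-factor loss from decentralization, again without adaptive queries. Nitinawarat et al. (2013) and Rangi et al. (2021) analyze designed sensing policies. The closest work is Tsiligkaridis (2026), from which we take the model and the notion of a pathwise certificate.

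| | Tsiligkaridis (2026) | This paper |
|---|---|---|
| Graphs, finite time | fixed, primitive | any deterministic sequence |
| Graphs, anytime | fixed, primitive | uniformly mixing sequence |
| Network term in the threshold | $s\Delta_i$ | $\log L$; anytime, logarithmic in mixing parameters |
| Chernoff parameter | fixed in advance | not needed |
| Converse for each log | none | yes |

**Fixed-design inference after adaptation.** It is classical that adaptation inflates the level of a fixed-sample test (Armitage et al., 1969; Proschan and Hunsberger, 1995). Our replay is the decoupled tangent sequence used by de la Peña (1999) to derive exponential bounds. Bentkus (2004) compares martingale tails with those of a fixed extremal independent sum. Our benchmark is instead the exact tail of the random, realized design.

**Techniques.** We use mixtures of exponential supermartingales and Ville's inequality (Robbins, 1970; Howard et al., 2020). Proposition 2 is a direct application of these tools. Sharp reverse Chernoff bounds go back to Bahadur and Rao (1960). We need an integrated version that is uniform over weights (Lemma 6), and prove it with a covariance derivative in the spirit of Russo (1981). To our knowledge, that lemma and Theorems 1, 3 and 4 are new.

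## 3 Adaptive Querying over Time-Varying Networks

There are $N$ agents and an unknown target $m^\star\in[M]$. In round $t\ge0$, agent $j$ picks a query $q_{j,t}$ from a countable set by any history-dependent, possibly randomized, policy. Let $\mathcal F_t$ contain everything up to and including these choices. Given $\mathcal F_t$, the observations $Y_{j,t+1}$ are independent, with known positive densities $\ell_j(\cdot\mid m^\star,q_{j,t})$. Beliefs evolve by

$$
\mu_{i,t+1}(m)\propto\prod_j\big[\mu_{j,t}(m)\,\ell_j(Y_{j,t+1}\mid m,q_{j,t})\big]^{A_t(i,j)},
$$

where $(A_t)$ is a deterministic sequence of row-stochastic matrices. Priors have full support and may differ between agents. Put
$$\bar\rho=\max_{i,m,m'}\log\frac{\mu_{i,0}(m)}{\mu_{i,0}(m')}.$$

Agent $i$ reports a maximizer $\widehat m_{i,t}$ of $\mu_{i,t}$. The error event $\mathcal E_{i,t}$ is that $m^\star$ is not the unique maximizer. Ties therefore count as errors, as they do in the proofs of Tsiligkaridis (2026).

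**Regular sensors.** For $\eta\in(0,1/4]$, the sensors are *$\eta$-regular* if:

- output alphabets are finite and all output probabilities are at least $\eta$;
- for each agent, query and pair of hypotheses, distinct values of the log-likelihood ratio differ by at least $\eta$.

Every finite collection of positive finite-output kernels is regular for some $\eta$. This includes binary queries through binary symmetric channels (BSCs), the main model of Tsiligkaridis (2026). Throughout, $C$ denotes constants depending only on $\eta$, and $\kappa$ denotes positive absolute constants.

## 4 Reliability Certificates from the Replayed Log

**Notation.** Fix $m\ne m^\star$. Let $\Phi_{t,\tau}=A_{t-1}\cdots A_\tau$, and set

$$
\lambda_{j,\tau}=\log\frac{\ell_j(Y_{j,\tau+1}\mid m,q_{j,\tau})}{\ell_j(Y_{j,\tau+1}\mid m^\star,q_{j,\tau})},\qquad
\mathsf J_{j,\tau}(\alpha)=-\log\mathbb E_{m^\star}[e^{\alpha\lambda_{j,\tau}}\mid\mathcal F_\tau].
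$$

Unrolling the update gives

$$
r_{i,t}:=\log\frac{\mu_{i,t}(m)}{\mu_{i,t}(m^\star)}=\rho_{i,t}+\sum_{\tau<t}\sum_j\Phi_{t,\tau}(i,j)\lambda_{j,\tau},
$$

where $\rho_{i,t}=\sum_j\Phi_{t,0}(i,j)r_{j,0}\in[-\bar\rho,\bar\rho]$. Define

$$
K_{i,t}(s)=-s\rho_{i,t}+\sum_{\tau<t}\sum_j\mathsf J_{j,\tau}\big(s\Phi_{t,\tau}(i,j)\big).
$$

Let $w\in(0,1]$ be a lower bound on the positive entries of $\Phi_{t,\tau}$ for $\tau<t$, and put

$$
L=\log\frac{e(1+\bar\rho)}{w}.
$$

For a fixed primitive matrix, one $w$ serves all $t$.

**Replay and certificates.** The *log* at time $t$ is the array $(q_{j,\tau})_{j\le N,\tau<t}$. To *replay* it is to issue exactly these queries, nonadaptively, with fresh observations. Let $p_{i,t}(m\mid m^\star)$ and $p_{i,t}(m^\star)$ be the replay probabilities of $\{r_{i,t}\ge0\}$ and $\mathcal E_{i,t}$ under target $m^\star$. Both are functions of the log, so both are random under an adaptive policy.

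A set $\mathcal C$ of logs is a *certificate of level $\delta$* if $\mathbb P_{m^\star}(r_{i,t}\ge0,\ \text{log}\in\mathcal C)\le\delta$ for every policy. Bound (1) has this form. Since replaying a log is itself a policy,

$$
\mathcal C\subseteq\{p_{i,t}(m\mid m^\star)\le\delta\}\quad\text{for every certificate of level }\delta. \tag{2}
$$

### 4.1 Finite-time reliability

The main result is that the necessary condition (2) is nearly sufficient.

**Theorem 1 (Replay certificate).** *Let the sensors be $\eta$-regular and $0<\delta\le e^{-6}$. For every graph sequence, policy, $i$, $t$ and $m\ne m^\star$,*

$$
\mathbb P_{m^\star}\big(r_{i,t}\ge0,\ p_{i,t}(m\mid m^\star)\le\delta\big)\le\Psi(\delta):=CL\,\delta\log\tfrac1\delta\,\big(\log\log\tfrac1\delta\big)^2 .
$$

*If $\log(1/\delta)\ge C(1+\bar\rho/w)$, the factor $(\log\log\frac1\delta)^2$ may be replaced by $1/w$. Consequently,*

$$
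\mathbb P_{m^\star}\big(\mathcal E_{i,t},\ p_{i,t}(m^\star)\le\delta\big)\le(M-1)\Psi(\delta), \tag{3}
$$

*and for deterministic levels $\delta_m\in(0,e^{-6}]$,*

$$
\mathbb P_{m^\star}(\widehat m_{i,t}\ne m^\star)\le\sum_{m\ne m^\star}\Big[\mathbb P_{m^\star}\big(p_{i,t}(m\mid m^\star)>\delta_m\big)+\Psi(\delta_m)\Big].
$$

Measure the evidence in a log by $\log(1/p)$. Any certificate of level $\delta$ must demand evidence at least $\log(1/\delta)$. Theorem 1 shows that $\log(L/\delta)+(1+o(1))\log\log(L/\delta)$ suffices.

**Proof idea.** For each $s$, the variable $\exp(sr_{i,t}+K_{i,t}(s))$ has mean at most one under every policy. We mix over $s$ and show that $\int e^{K(s)}\,ds/s$ is at least about $1/(p\log(1/p))$. As $s$ grows, the exponentially tilted replay law carries its mass across zero. Its speed in $\log s$ is at most about $p\,e^{K(s)}\log(1/p)$, which forces the integral to be large. Full proofs are in Appendix A.

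The Chernoff form needs no regularity. It covers Gaussian sensors, and $K$ may take the value $-\infty$.

**Proposition 2 (Arbitrary sensors).** *For every policy, $s>0$ and real $a$,*
$$\mathbb P_{m^\star}\big(r_{i,t}\ge0,\ K_{i,t}(s)\ge a\big)\le e^{-a}.$$
*For $0<s_0\le s_1$ and $a>1$,*

$$
\mathbb P_{m^\star}\Big(r_{i,t}\ge0,\ \sup_{s_0\le s\le s_1}K_{i,t}(s)\ge a\Big)\le\Big(1+a\log\frac{s_1}{s_0}\Big)e^{1-a}.
$$

*The first bound implies Theorem 1 of Tsiligkaridis (2026).*

**Computation.** For regular sensors and $6\le c=\log(1/p_{i,t}(m\mid m^\star))<\infty$, we also prove

$$
c-\log(CLc\log^2c)\le\sup_{s>0}K_{i,t}(s)\le c. \tag{4}
$$

A one-dimensional concave maximization can therefore replace the exact replay error, with a further loss of the same order. Agent $i$ needs only the queries that have positive weight at $i$, together with those weights. The weights obey the pooling recursion, so this table can travel with the beliefs and no central logger is needed.

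### 4.2 Anytime network-wide reliability

Suppose that one $w>0$ serves all $t$. Suppose also that, for some integer $t_{\rm mix}\ge1$ and all $\tau$, any two rows of $\Phi_{\tau+t_{\rm mix},\tau}$ are within total variation $1/2$. The rows of $\Phi_{t,\tau}$ then converge to a common vector $v_\tau$ as $t\to\infty$. We call the sequence *uniformly mixing* if, in addition, $v_{\min}=\inf_{\tau,j}v_\tau(j)>0$.

This holds if the positive entries of the $A_t$ are bounded below and all consecutive products of some fixed length are positive. In particular, it holds for every fixed primitive matrix. Put

$$
\Gamma=L\,(t_{\rm mix}+\bar\rho)/v_{\min}.
$$

Let $\bar p_t$ be the supremum of $p_{i,t'}(m\mid m')$ over agents $i$, pairs $m\ne m'$, times $t'\ge t$ and all extensions of the current log. Define $\sigma(x)=\inf\{t:\bar p_t\le x\}$.

**Theorem 3 (Anytime replay certificate).** *Let the sensors be $\eta$-regular and the graphs uniformly mixing. For every policy, $m\ne m^\star$ and $0<x\le e^{-6}$,*

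$$
\mathbb P_{m^\star}\big(\exists i,t:\ r_{i,t}\ge0,\ p_{i,t}(m\mid m^\star)\le x\big)\le C\,\Gamma^3x\log^3\tfrac1x. \tag{5}
$$

*Given $\delta\in(0,1)$, define $\delta'$ by*
$$\log\frac1{\delta'}=\log\frac M\delta+3\log\Gamma+3\log\log\frac{3M\Gamma}\delta+C.$$

*(a) For every policy and target, $\mathbb P_{m^\star}(\exists i,\ \exists t\ge\sigma(\delta'):\mathcal E_{i,t})\le\delta$.*

*(b) Every stopping rule that depends only on the log and has the guarantee in (a) stops no earlier than $\sigma(\delta)$, on every log.*

*(c) With probability at least $1-\delta$, we have $\widehat m_{i,t}=m^\star$ for all $(i,t)$ such that $p_{i,t}(\widehat m_{i,t}\mid m)\le\delta'$ for every $m\ne\widehat m_{i,t}$.*

The stopping rule of Tsiligkaridis (2026, Theorem 2) belongs to the class in (b). Part (c) lets an agent certify its current estimate without resolving pairs that do not involve that estimate.

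### 4.3 The price of adaptivity is necessary

**Theorem 4 (Converse).** *There are absolute constants $\kappa,\delta_0>0$ with the following property. For all $M\ge2$, $k\ge1$ and $0<\delta\le\delta_0$, consider $2k$ agents with binary subset queries, BSC$(1/4)$ noise and uniform priors. There are a fixed positive matrix $A$ with $L\le\kappa^{-1}k\log\log(1/\delta)$, a policy, a target and a horizon $t$ such that every agent satisfies*

$$
\mathbb P_{m^\star}\big(\widehat m_{i,t}\ne m^\star,\ p_{i,t}(m^\star)\le\delta\big)\ge\kappa\min\big\{1,\ (M-1)\,k\,\delta\log\tfrac1\delta\big\}.
$$

*For $k=1$, both rows of $A$ are $(2/3,1/3)$, whatever $\delta$ is.*

Thus (3), capped at one, is tight within a factor $O((\log\log\frac1\delta)^3)$. On the two-agent network with $M$ fixed, the second assertion of Theorem 1 gives the exact worst-case order $\Theta(\delta\log\frac1\delta)$.

## 5 Separations from the Stationary Certificate

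For a fixed matrix $A$ with stationary vector $v$ and bounds $|\lambda_{j,\tau}|\le b_j$, the quantities in (1) are

$$
\mathcal I_t(m;s)=\sum_{\tau<t}\sum_j\mathsf J_{j,\tau}(sv_j),\qquad \Delta_i=\sum_{k\ge1}\sum_j|A^k(i,j)-v_j|\,b_j,
$$

with $0<s\le1/\max_jv_j$. Under a uniform prior, (1) is informative only for $a>s\Delta_i$. The associated stopping rule also requires $\mathcal I_t>s\Delta_i$.

**Proposition 5.** *Take $M=2$, uniform priors and BSC$(1/4)$ sensors.*

*(a) Let $A$ be the lazy simple random walk on a cycle with $N\ge8$ vertices. Consider the log in which every query separates the hypotheses. Then $\mathcal I_t(m;s)\le s\Delta_i$ for all $s$ and all $t\le\kappa N^2$. In contrast, $\bar p_t\le e^{-\kappa t^{3/2}}$ for $t\le N^2$. Hence $\sigma(\delta')\le C\log^{2/3}(N/\delta)$ whenever this bound is at most $N^2$.*

*(b) Let $N\ge2$ and let every row of $A$ be $(\frac12,\frac1{2(N-1)},\dots,\frac1{2(N-1)})$. Consider the log in which agent 1 never separates the hypotheses and all other agents always do. Then $\mathcal I_t(m;s)\le t\log3$ for every admissible $s$, whereas $K_{i,t}(N-1)=t(N-1)\log(2/\sqrt3)$.*

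## 6 Limitations

Optimality is relative to certificates that read only the query log. Tests that also use the observed belief margin can stop earlier.

Theorems 1 and 3 require regular sensors, and their constants are not optimized. When $\Delta_i=0$ and the best $s$ is known in advance, the earlier anytime threshold can be smaller than ours by additive logarithmic terms. We do not claim that the exponent 3 in (5) is sharp.

Graphs may not depend on observations, and the exact local table grows with time.

## 7 Conclusion

For finite-output sensors, the reliability that a query log can certify is its fixed-design error probability, up to logarithmic factors. At a fixed horizon the network contributes only the logarithmic range of its weights, and adaptivity contributes an unavoidable factor $\log(1/\delta)$. Anytime validity adds only logarithmic terms to the threshold.

## Appendix A: Complete Technical Proofs

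### A.1 Supermartingales and elementary bounds

For $\mathcal F_\tau$-measurable weights $\omega_{j,\tau}\ge0$, put

$$
Z_t^\omega(u)=\exp\sum_{\tau<t}\sum_j\big[u\omega_{j,\tau}\lambda_{j,\tau}+\mathsf J_{j,\tau}(u\omega_{j,\tau})\big].
$$

Given $\mathcal F_\tau$, the factors of round $\tau$ are independent. Each has mean one, or vanishes if $\mathsf J=-\infty$. Hence $Z^\omega_t(u)$ is a nonnegative supermartingale starting at one. For a finite measure $\nu$ on $(0,\infty)$ of mass $|\nu|$, Tonelli's theorem and Ville's inequality give

$$
\mathbb P_{m^\star}\Big(\exists t:\int Z_t^\omega\,d\nu\ge y\Big)\le|\nu|/y. \tag{6}
$$

For fixed $(i,t)$, the weights $\omega_{j,\tau}=\Phi_{t,\tau}(i,j)$, $\tau<t$, are deterministic. They give

$$
Z_t^\omega(u)=e^{ur_{i,t}+K_{i,t}(u)}. \tag{7}
$$

Each $\mathsf J=\mathsf J_{j,\tau}$ is concave, with $\mathsf J(0)=\mathsf J(1)=0$.

Now let the sensors be regular, and put $\beta=\log(1/\eta)$ and $\gamma=\eta^3/32$. Then $|\lambda|\le\beta$ and $|\mathsf J'|\le\beta$. Call a query *informative* if its output laws $P,P'$ under $m^\star,m$ differ. Otherwise $\lambda$ and $\mathsf J$ vanish. For an informative query,

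$$
\begin{gathered}
\mathsf J(\tfrac12)\ge\gamma,\qquad -\mathbb E\lambda\le\tfrac8\eta\,\mathsf J(\tfrac12),\\
\mathsf J(\alpha)\ge2\alpha\,\mathsf J(\tfrac12)\ \ (0\le\alpha\le\tfrac12),\qquad \mathsf J(\alpha)\le-2\gamma\ \ (\alpha\ge2).
\end{gathered}\tag{8}
$$

To verify these, note that $2\mathsf J(\frac12)\ge\sum_y(\sqrt P-\sqrt{P'})^2$. Some output has $|\lambda|\ge\eta/2$ and contributes at least $\eta(e^{\eta/4}-1)^2\ge\eta^3/16$. This gives the first bound. The second follows from
$$-\mathbb E\lambda\le\sum_y\frac{(P-P')^2}{P'}\le\frac4\eta\sum_y(\sqrt P-\sqrt{P'})^2.$$
The last two follow from concavity.

### A.2 An integrated reverse Chernoff inequality

Fix a log and $i,t,m,m^\star$. Write $K=K_{i,t}$ and $p=p_{i,t}(m\mid m^\star)$.

**Lemma 6.** *Let the sensors be $\eta$-regular and $p=e^{-c}$ with $6\le c<\infty$. Put $u_0=\eta/(40(1+\bar\rho))$ and $\Lambda=\log(864c/\eta^4)$. Then*

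$$
\int_{u_0}^{\Lambda/(\eta w)}e^{K(u)}\frac{du}u\ \ge\ \frac{\eta^3}{100\,p\,c\,\Lambda}.
$$

*If $K(2/w)\le-3$, the same holds with upper limit $2/w$ and with $4\beta/w$ in place of $\Lambda$ on the right.*

**Proof.** In the replay, the log-odds equal $T=\rho+\sum_{k=1}^n\xi_k$, where $\rho=\rho_{i,t}$. The index $k$ runs over informative queries of positive weight. The variables $\xi_k=w_k\lambda_k$ are independent, and $w\le w_k\le1$.

The law $P_k$ of $\xi_k$ has at least two atoms. Its atoms have mass at least $\eta$ and are at least $\eta w$ apart. Let $a_k=\max\xi_k-\min\xi_k$. We have $K(u)=-\log\mathbb Ee^{uT}$, and Markov's inequality gives $K(u)\le c$ for $u\ge0$.

Define $dQ_u=e^{uT+K(u)}d\mathbb P$, with expectation $\mathbb E_u$. Under $Q_u$ the $\xi_k$ remain independent, with laws $P_k^u(x)\propto P_k(x)e^{ux}$. For atoms $x>x'$,

$$
P_k^u(x')\le\frac{P_k^u(x')}{P_k^u(x)}\le\frac{P_k(x')}{\eta}\,e^{-u(x-x')}. \tag{9}
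$$

*Step 1: size of the tilt.* Let $S(u)=\sum_k\min(u^2a_k^2,1)$, and let $V_k=e^{u(\xi_k-\max\xi_k)/2}\in(0,1]$. Keeping only the two extreme atoms,
$$\operatorname{Var}V_k\ge\eta^2(1-e^{-ua_k/2})^2\ge\eta^2\min(u^2a_k^2,1)/9.$$
Therefore

$$
2K(u/2)-K(u)=\sum_k\log\Big(1+\frac{\operatorname{Var}V_k}{(\mathbb EV_k)^2}\Big)\ge\frac{\eta^2S(u)}{18}.
$$

Put $u_1=\min\big\{\Lambda/(\eta w),\ \inf\{u>0:K(u)\le-3\}\big\}$. On $[0,u_1]$ we have $K\ge-3$, and so
$$S(u)\le\bar S:=54c/\eta^2.$$
Our choice of $\Lambda$ gives $\bar Se^{-\Lambda}=\eta^2/16$.

*Step 2: the tilted mass crosses zero.* We claim that

$$
Q_{u_1}(T\ge0)\ge\tfrac{15}{16},\qquad Q_u(T\ge0)\le\tfrac1{16}\quad(0\le u\le2u_0). \tag{10}
$$

If $K(u_1)=-3$, then $Q_{u_1}(T<0)\le e^{-3}<1/16$. Otherwise $u_1\eta w=\Lambda\ge1$, so $n=S(u_1)\le\bar S$. By (9), the $Q_{u_1}$-probability that some $\xi_k$ is not maximal is at most $\bar Se^{-\Lambda}/\eta\le1/16$. When all are maximal, $T\ge0$ because $p>0$. This proves the first claim.

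For the second, (8) gives
$$\sum_kw_k\mathsf J_k(\tfrac12)\le\sum_k\mathsf J_k(w_k/2)=K(\tfrac12)+\rho/2\le c+\bar\rho.$$
Jensen's inequality and (8) then give $K(u)\le-u\mathbb ET\le u[\bar\rho+8(c+\bar\rho)/\eta]$. Also $\mathbb Ee^T\le e^{\bar\rho}$, since $w_k\le1$. By Hölder's inequality, for $u\le2u_0$,

$$
\log Q_u(T\ge0)\le K(u)+u\bar\rho-(1-u)c\le-c+\frac{10u(c+\bar\rho)}\eta\le-\frac c2\le-3 .
$$

This proves (10). In particular, $u_1>2u_0$.

*Step 3: reduction to a derivative bound.* Let $\phi(z)=(1-e^{-z})_+$, and define

$$
F(u)=pe^{K(u)}=\mathbb E_u[e^{-uT};T\ge0],\qquad g(u)=\mathbb E_u\phi(uT)=Q_u(T\ge0)-F(u).
$$

We must bound $I=\int_{u_0}^{u_1}F(u)\,du/u$ from below.

Suppose first that $F(u_1)\ge1/4$. For $u\in[(1-1/c)u_1,u_1]\subseteq[u_0,u_1]$, concavity gives $K(u)\ge(u/u_1)K(u_1)\ge K(u_1)-1$. Then $I\ge1/(4ec)$, which suffices.

Otherwise, (10) gives $g(u_1)-g(u_0)\ge5/8$.

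*Step 4: speed of the crossing.* Differentiating the finite sum that defines $g$,

$$
g'(u)=\mathbb E_u[Te^{-uT};T\ge0]+\sum_k\operatorname{Cov}_u(\phi(uT),\xi_k).
$$

The first term equals $F(u)\,\mathbb E[T\mid T\ge0]$. For $u\le u_1$, Jensen's inequality gives

$$
u\,\mathbb E[T\mid T\ge0]\le\log\mathbb E[e^{uT}\mid T\ge0]\le c-K(u)\le c+3 .
$$

By independence, the $k$th covariance is the sum over atoms $x>x'$ of

$$
D_{k,x,x'}(u)=P_k^u(x')\,(x-x')\,\mathbb E_u\big[\phi(uT)-\phi(uT-h);\ \xi_k=x\big],\qquad h=u(x-x').
$$

Consider first the terms with $h\le\Lambda$. We have $\phi(z)-\phi(z-h)\le(e^h-1)e^{-z}\mathbf 1\{z\ge0\}$. Together with (9), this gives

$$
D_{k,x,x'}(u)\le\frac{P_k(x')}{\eta u}\,h(1-e^{-h})\,\mathbb E_u[e^{-uT};T\ge0,\ \xi_k=x].
$$

Since $h(1-e^{-h})\le\min(h^2,h)\le\Lambda\min(u^2a_k^2,1)$, these terms sum to at most $\Lambda\bar SF(u)/(\eta u)$.

For the terms with $h>\Lambda$, use $0\le\phi\le1$ and (9):

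$$
\int_{\Lambda/(x-x')}^\infty D_{k,x,x'}(u)\,du\le P_k(x')\,e^{-\Lambda}/\eta .
$$

Such terms occur in $[u_0,u_1]$ only if $u_1a_k>1$, which holds for at most $\bar S$ indices $k$. Each $k$ has at most $1/\eta$ atoms $x$. Their total integral is therefore at most $\bar Se^{-\Lambda}/\eta^2=1/16$.

Integrating $g'$ now yields

$$
\frac9{16}\le\Big(c+3+\frac{\Lambda\bar S}\eta\Big)I\le\frac{55c\Lambda}{\eta^3}\,I,
$$

which proves the first assertion.

If $K(2/w)\le-3$, then $u_1\le2/w$, so every $h$ is at most $4\beta/w$. Repeat Step 4 with this cutoff. No term exceeds it, and the second assertion follows. ∎

### A.3 Proof of Theorem 1 and of (4)

Take

$$
\nu(du)=\mathbf 1\{u\ge u_0\}\min\Big\{1,\frac1{\eta wu}\Big\}\frac{du}u,\qquad|\nu|=1+\log\frac1{\eta wu_0}\le CL .
$$

This measure does not depend on the log. Suppose $r_{i,t}\ge0$ and $p\le\delta$. The replay reproduces the realized values of the $n$ variables $\xi_k$ with probability at least $\eta^n$. Hence $p\ge\eta^n>0$, and Lemma 6 applies.

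On $[u_0,\Lambda/(\eta w)]$ the density of $\nu$ is at least $1/(\Lambda u)$, and $\Lambda\le C\log c$. Thus

$$
\int e^{ur_{i,t}+K(u)}\,\nu(du)\ge\frac1{Ce^{-c}c\log^2c}\ge\frac1{C\delta\log\frac1\delta\,(\log\log\frac1\delta)^2},
$$

because $e^{-c}c\log^2c$ decreases on $[6,\infty)$. Equations (6) and (7) give the first assertion.

For the second, $p\ge\eta^n$ gives $n\ge c/\beta$. By (8), $K(2/w)\le2\bar\rho/w-2\gamma c/\beta$. This is at most $-3$ once $c\ge C(1+\bar\rho/w)$. The density of $\nu$ equals $1/u$ on $[u_0,2/w]$, so the second part of Lemma 6 bounds the integral below by $w/(C\delta\log\frac1\delta)$. Apply (6) again.

The remaining assertions are union bounds over $m$, using $p_{i,t}(m\mid m^\star)\le p_{i,t}(m^\star)$.

The upper bound in (4) is Markov's inequality. For the lower bound, replace $K$ by its supremum in Lemma 6 and use $\log(\Lambda/(\eta wu_0))\le CL\log c$. ∎

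### A.4 Proof of Proposition 2

The first bound follows from (6) and (7) with a point mass at $s$.

For the second, use the grid $s_0e^{k/a}$, with integers $0\le k\le a\log(s_1/s_0)$. Every $s\in[s_0,s_1]$ has a grid point $u\in[(1-1/a)s,s]$. If $K(s)>0$, concavity and $K(0)=0$ give $K(u)\ge(1-1/a)K(s)$. The grid is finite, so $\sup K\ge a$ forces $K(u)\ge a-1$ at some grid point. A union bound finishes the argument.

In the setting of Tsiligkaridis (2026), the agents share a prior $\pi_0$ and $|\mathsf J_{j,\tau}'|\le b_j$. Hence

$$
K_{i,t}(s)\ge\mathcal I_t(m;s)-s\Delta_i-s\log\frac{\pi_0(m)}{\pi_0(m^\star)}.
$$

The first bound therefore gives
$$\mathbb P_{m^\star}(r_{i,t}\ge0)\le\mathbb P_{m^\star}(\mathcal I_t(m;s)<a)+\Big(\frac{\pi_0(m)}{\pi_0(m^\star)}\Big)^se^{s\Delta_i-a}.$$
Summing over $m$, with a separate level for each, gives that paper's Theorem 1. ∎

### A.5 Proof of Theorem 3

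The maximal total variation distance between rows is submultiplicative under matrix products. Also $v_\tau$ lies in the convex hull of the rows of $\Phi_{t,\tau}$. Thus $\|\Phi_{t,\tau}(i,\cdot)-v_\tau\|_1\le2\cdot2^{-\lfloor(t-\tau)/t_{\rm mix}\rfloor}$. For integers $k\ge0$, it follows that

$$
\sum_{\tau<t:\ t-\tau\ge kt_{\rm mix}}\|\Phi_{t,\tau}(i,\cdot)-v_\tau\|_1\le4t_{\rm mix}2^{-k}. \tag{11}
$$

Put $c=\log(1/x)$. Let $n_t$ count the informative queries before round $t$, and set

$$
n_*=\big\lceil(c+\bar\rho+2\beta t_{\rm mix})/(\gamma v_{\min})\big\rceil .
$$

*Times with $n_t\ge n_*$.* Use the weights $v_\tau(j)$. If $r_{i,t}\ge0$, then (8) and (11) give

$$
\log Z^v_t(\tfrac12)\ge-\tfrac12(\bar\rho+4\beta t_{\rm mix})+\gamma v_{\min}n_t\ge c .
$$

By (6), the probability that this occurs for some $(i,t)$ is at most $x$.

*Times with $n_t<n_*$.* Suppose $r_{i,t}\ge0$ and $p\le x$. Then $p\ge\eta^{n_*}$. With $U=\log(864\beta n_*/\eta^4)/(\eta w)$, Lemma 6 gives

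$$
\int_{u_0}^Ue^{ur_{i,t}+K_{i,t}(u)}\frac{du}u\ge\frac1{Cxc\log c}. \tag{12}
$$

Let $H=t_{\rm mix}\lceil\log_2(8\beta Ut_{\rm mix})\rceil$. In (7), replace the weights of all rounds $\tau<t-H$ by $v_\tau$. The map $\alpha\mapsto\alpha\lambda+\mathsf J(\alpha)$ is $2\beta$-Lipschitz. By (11), this truncation changes the exponent by at most one for $u\le U$.

We now cover the truncated expressions, for all $t$, by finitely many supermartingales. Fix an agent $i$, a residue $a$ modulo $H$, and an integer $l\in\{0,\dots,n_*-1\}$. Partition the rounds into blocks $[t'-H,t')\cap[0,\infty)$ with $t'\equiv a\pmod H$. Call a block *active* if it contains an informative query. In the block ending at $t'$, use

$$
\omega_{j,\tau}=\begin{cases}\Phi_{t',\tau}(i,j)&\text{if exactly } l \text{ earlier blocks were active},\\ v_\tau(j)&\text{otherwise.}\end{cases}
$$

These weights are known at the start of the block, so (6) applies.

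Given $(i,t)$ with $n_t<n_*$, choose $a\equiv t\pmod H$. Let $l$ be the number of active blocks preceding the block that ends at $t$, so $l<n_*$. The block ending at $t$ uses the exact weights. Every earlier active block has fewer than $l$ active predecessors and so uses $v_\tau$. Inactive blocks contribute nothing. Hence $Z^\omega_t(u)$ is exactly the truncated expression.

Apply (6) with $\nu(du)=du/u$ on $[u_0,U]$ to each of the $NHn_*$ weight sequences. By (12), the times with $n_t<n_*$ contribute probability at most

$$
C\,NHn_*\log(U/u_0)\;xc\log c .
$$

We have

$$
N\le\frac1{v_{\min}},\quad H\le Ct_{\rm mix}L\log n_*,\quad \log\frac U{u_0}\le CL\log n_*,\quad n_*\le\frac{Cc\,(t_{\rm mix}+\bar\rho)}{v_{\min}}.
$$

The contribution is therefore at most $C\Gamma^2c^2\log^3(C\Gamma c)\,x\le C\Gamma^3c^3x$. This proves (5).

*Parts (a) and (c).* Apply (5) with $x=\delta'$ and sum over $m\ne m^\star$. With probability at least $1-\delta$, no triple $(i,t,m)$ has both $r_{i,t}\ge0$ and $p_{i,t}(m\mid m^\star)\le\delta'$. An error at a time $t\ge\sigma(\delta')$ would be such a triple. So would a false certification in (c).

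*Part (b).* Suppose the rule stops at time $t$ on some log. Every extension of this log is issued by a nonadaptive policy, under which the rule stops at $t$ surely. The guarantee forces $p_{i,t'}(m\mid m')\le\delta$ for all $i$, all $t'\ge t$ and all $m\ne m'$. Thus $\bar p_t\le\delta$. ∎

### A.6 Proof of Theorem 4

Write $b=\log3$. Let $\mathsf J$ be the function of a separating BSC$(1/4)$ query, and put $j_0=\mathsf J(1/2)$. This function is strictly concave and symmetric about $1/2$.

We use two classical facts about a walk with $n$ i.i.d. $\pm1$ steps whose step probability lies in a compact subset of $(0,1)$ (Feller, 1968, Chapters III and VII).

- *Local limit bounds.* Every endpoint has probability $O(n^{-1/2})$. For large $n$, every endpoint of the correct parity within $O(\sqrt n)$ of the mean has probability $\Omega(n^{-1/2})$.
- *Ballot theorem.* Given an endpoint $y>0$, all nonempty partial sums are positive with probability $y/n$.

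*Step 1: many incomparable sample sizes.* Let $W,W'$ be independent walks with up-probability $1/4$. Define

$$
X_{n,n'}=2W_n+W'_{n'},\qquad G(n,n')=\max_\alpha\{n\mathsf J(2\alpha)+n'\mathsf J(\alpha)\}.
$$

The maximum is attained in $[1/4,1/2]$. Hence a unit increase of either argument increases $G$ by an amount in $[0,j_0]$. Also
$$(n+n')\mathsf J(1/3)\le G(n,n')\le(n+n')j_0.$$

Let $z$ be large. For integers $n\in[z/(4j_0),z/(2j_0)]$, let $n'=n'(n)$ be the least positive odd integer with $G(n,n')\ge z$. Then $n\asymp n'\asymp z$ and $z\le G(n,n')<z+2j_0$.

The maximizer $\alpha$ solves $2n\mathsf J'(2\alpha)+n'\mathsf J'(\alpha)=0$, so it stays in a fixed compact subset of $(1/4,1/2)$. For a sufficiently large absolute integer $d$,

$$
G(n+d,n'-2)\ge z+d\,\mathsf J(2\alpha)-2j_0\ge z .
$$

Thus $n'(n+d)<n'(n)$. Taking $n$ to be a multiple of $d$ gives a set $\mathcal A$ of at least $\kappa z$ pairs $(n,n')$, no two comparable coordinatewise.

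*Step 2: probability estimates.* For $(n,n')\in\mathcal A$, put $X=X_{n,n'}$ and $dQ=e^{\alpha bX+G(n,n')}d\mathbb P$. Under $Q$, the variable $X$ has mean zero. The walk $W$ has positive drift $\tanh((2\alpha-\frac12)b)$, and $W'$ has negative drift $\tanh((\alpha-\frac12)b)$. Both drifts stay away from $0$ and $\pm1$. The local upper bound gives an absolute constant $C_1$ with

$$
\mathbb P(X\ge0)=e^{-G(n,n')}\,\mathbb E_Q[e^{-\alpha bX};X\ge0]\le C_1e^{-z}/\sqrt z .
$$

Choose $z$ so that the right side equals $\delta/2$. Then $z\asymp\log(1/\delta)$.

Let $\mathcal B_{n,n'}$ be the event that
$$X=1,\qquad W_n>W_l\ \ (0\le l<n),\qquad W'_{n'}<W'_l\ \ (0\le l<n').$$

There are $\Omega(\sqrt z)$ integers $y\equiv n\pmod2$ within $\sqrt n$ of $\mathbb E_QW_n$. For each, the local lower bound gives $Q(W_n=y,\ W'_{n'}=1-2y)\ge\kappa/z$. Given these endpoints, apply the ballot theorem to the reversed steps of $W$ and $-W'$. The two path conditions hold with probability $\frac yn\cdot\frac{2y-1}{n'}\ge\kappa$. Hence

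$$
\mathbb P(\mathcal B_{n,n'})=e^{-G(n,n')-\alpha b}\,Q(\mathcal B_{n,n'})\ge\kappa\delta .
$$

*Step 3: one adaptive trial.* Start at counts $(0,0)$. At counts $(l,l')$, advance $W$ if $X_{l,l'}\le0$ and advance $W'$ otherwise. Stop on reaching $\mathcal A$ or after $R=\max_{\mathcal A}(n+n')=O(z)$ steps. The trial *succeeds* if it reaches $\mathcal A$ with $X=1$.

On $\mathcal B_{n,n'}$, we have $X_{n,l}>0$ for $l<n'$ and $X_{l,n'}<0$ for $l<n$. The count path therefore cannot leave $[0,n]\times[0,n']$ before reaching its corner. That rectangle contains no other point of $\mathcal A$, so the trial succeeds at $(n,n')$. The events $\mathcal B_{n,n'}$ are thus disjoint, and the success probability $\theta$ satisfies
$$\theta\ge\kappa\delta\log(1/\delta).$$

*Step 4: the network.* Take $A=\mathbf 1v^\top$ with $k$ pairs of agents. Pair $h\in\{1,\dots,k\}$ has weights proportional to $(2B^h,B^h)$, where $B=4R$. Then $w=\min_jv_j\ge B^{1-k}/6$, which gives the bound on $L$. All agents hold the same belief, so they can implement the following policy from their belief histories.

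For each $m=2,\dots,M$ in turn, run trials with pairs $h=1,\dots,k$ in increasing order, using the query $\mathbf 1\{\cdot=m\}$. The heavier agent generates $W$ and the lighter generates $W'$, with answer 1 counted as an up-step. Idle agents issue a constant query. End all trials at the first success.

Under $m^\star=1$, each trial has the law in Step 3, independently of earlier trials. It changes only the log-odds of $m$ against the truth. Some trial succeeds with probability

$$
1-(1-\theta)^{(M-1)k}\ge\tfrac12\min\{1,(M-1)k\theta\}.
$$

Suppose the success occurs at $(m,h)$. In the actual run and in every replay, the log-odds of $m$ are a positive multiple of $B^hX+Y$, where earlier trials contribute
$$|Y|\le2R\sum_{h'<h}B^{h'}<B^h.$$
Since $X$ is odd, the log-odds have the sign of $X$. Every agent therefore errs, and $p_{i,t}(m\mid1)\le\delta/2$ by Step 2.

After a success, issue $\mathbf 1\{\cdot=m'\}$ a large fixed number of times for each $m'\notin\{1,m\}$. Earlier contributions are bounded, so by the law of large numbers this number can be chosen to make $p_{i,t}(m'\mid1)\le\delta/(2M)$. The log-odds of $m$ are unchanged. Pad with constant queries up to a deterministic horizon $t$. On success, $p_{i,t}(1)\le\delta$ and $\widehat m_{i,t}\ne1$. ∎

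### A.7 Proof of Proposition 5

Keep $b$, $\mathsf J$ and $j_0=\log(2/\sqrt3)$ from A.6.

(a) Since $\mathsf J(\alpha)\le b\alpha$, we have $\mathcal I_t(m;s)\le sbt$. For $k\le N^2/64$, Chebyshev's inequality places the $k$-step walk within distance $N/4$ of its start with probability at least $7/8$. That set has uniform measure at most $5/8$. Hence $\Delta_i\ge\frac b2\lfloor N^2/64\rfloor$, which proves the first claim.

The spectral expansion of the lazy walk gives

$$
A^k(i,j)\le\frac1N\sum_{l=0}^{N-1}\cos^{2k}\frac{\pi l}N\le\frac1N+\frac2N\sum_{l\ge1}e^{-k\pi^2l^2/N^2}\le\frac1N+\frac1{\sqrt k}.
$$

Let $1\le t\le N^2$, and choose $s>0$ with $16s^2=j_0t/(2j_0+b)$. Then $s\le N/4$, so $sA^k(i,j)\le1/2$ whenever $k\ge16s^2$.

Consider any extension of the log to a time $t'\ge t$, and either ordering of the hypotheses. The *age* of round $\tau$ is $t'-\tau$. The rounds contribute to $K_{i,t'}(s)$ as follows.

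- At most $16s^2$ rounds have age below $16s^2$. Each contributes at least $-sb$.
- At least $t-16s^2$ of the first $t$ rounds have age at least $16s^2$. By (8), each contributes at least $2sj_0$.
- All other rounds contribute nonnegatively.

Therefore
$$K_{i,t'}(s)\ge s\big[2j_0t-16s^2(2j_0+b)\big]=sj_0t\ge\kappa t^{3/2},$$
and Markov's inequality gives $\bar p_t\le e^{-\kappa t^{3/2}}$.

Finally, $t_{\rm mix}=O(N^2)$ (Levin and Peres, 2017, Section 5.3), $v_{\min}=1/N$, and we may take $w=4^{-N}$. So $\Gamma=O(N^4)$ and $\log(1/\delta')=O(\log(N/\delta))$. The bound on $\sigma(\delta')$ follows.

(b) Admissibility forces $s\le2$, and the separating agents have total weight $1/2$. Thus $\mathcal I_t(m;s)\le sbt/2\le bt$. At $s=N-1$, each of the $t(N-1)$ separating queries contributes $\mathsf J(1/2)=j_0$ to $K_{i,t}(s)$. ∎
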